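# MONTE CARLO VALUE FUNCTION ITERATION AT THE EDGE OF STABILITY

Claude

*Autonomous unpublished manuscript*

We determine the worst-case error of value function iteration when expectations are replaced by averages over one fixed sample and the law of motion is Lipschitz with a random modulus $M$. The answer is sharp up to constants, jointly in the sample size, the dimension and the discount factor, and no other estimator has a better rate. With $H$ the effective horizon, the required sample size grows like $H^2$ if $\mathbf E\log M<0$, like $H^4$ if $\mathbf E\log M>0$, and like $H^{5/2}$ if $\log M$ has mean zero and finite positive variance. In the last case the error per period is $O(n^{-1/3})$ uniformly in the discount factor, and this cube root rate cannot be improved.

KEYWORDS: Value iteration, Monte Carlo, Lyapunov exponent, minimax rates.

## 1. INTRODUCTION

Stochastic dynamic programs in economics often have a discount factor $\rho$ close to one. A small error in the distribution of the shock then affects the value function $V$ through some $H:=(1-\rho)^{-1}$ periods of dynamics and optimization. Anyone who evaluates expectations by simulation needs to know how much this magnifies the error.

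Pál and Stachurski (n.d.) study value function iteration (VFI) in which a single sample of $n$ shocks is reused at every state, action and iteration. They prove that the fixed point $V_n$ of the resulting random Bellman operator is consistent. For a fitted version of the algorithm they obtain the rate $n^{-1/2}$ when the law of motion $F$ satisfies

$$|F(y,u)-F(y',u)|\le m(u)\,|y-y'| \tag{1}$$

where $y,y'$ are state-action pairs, $u$ is the shock, and $m$ is square integrable. In their argument the discount factor is fixed, and all that matters about $m$ is that its second moment is finite.

In this paper we ask how the *distribution* of $M:=m(U)$ governs the magnification of sampling error. We answer the question for every square integrable $M$ other than the constants zero and one. The main cases are distinguished by the Lyapunov exponent $\lambda:=\mathbf E\log M$. With the dimension fixed, the orders are as follows.

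| | worst case of $(1-\rho)\mathbf E\Vert V_n-V\Vert$ | draws needed for $\mathbf E\Vert V_n-V\Vert\le\epsilon$, $\epsilon$ small |
|---|---|---|
| $\lambda<0$ | $n^{-1/2}$ | $H^2\epsilon^{-2}$ |
| $\lambda=0$, $\mathbf E\log^2M<\infty$ | $\min\{H^{1/4}n^{-1/2},\,n^{-1/3}\}$ | $H^{5/2}\epsilon^{-2}$ |
| $\lambda>0$ | $\min\{Hn^{-1/2},\,1\}$ | $H^4\epsilon^{-2}$ |

No logarithmic factors are hidden, and the lower bounds hold for all estimators. When $\lambda=0$ and $\log M$ has a heavy left tail, every exponent between $5/2$ and $4$ occurs in the last column.

The first row is routine, since contraction on average is the classical stability condition for iterated random functions (Diaconis and Freedman, 1999). The main difficulty is the critical case $\lambda=0$. There a variance bound applied to $V$ itself leads to $H^3$ rather than $H^{5/2}$. We instead split $V$ into layers, each a difference of two approximate supersolutions of the Bellman equation, and show that every layer has small variance along the relevant trajectories.

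Several papers study the same estimator. Milz and Shapiro (2025) and Chen, Isik and Milz (2026) prove functional central limit theorems for a fixed horizon and a fixed discount factor respectively, the latter under a condition like (1). Shapiro and Cheng (2021) conclude from central limit asymptotics that the sample size needed for a given relative error is insensitive to $\rho$. In our class, with error measured relative to $H$, this holds in the worst case exactly when $\lambda\le0$, and at $\lambda=0$ it costs at least of order $\epsilon^{-3}$ draws. Zhou, Song and Yüksel (2024) obtain parametric rates for policy loss. Their central assumption is that $\rho$ times the Wasserstein–Lipschitz constant of the transition kernel is below one. The bound that (1) gives for this constant is $\mathbf EM$, which exceeds one when $\lambda\ge0$. For finite models, the sharp dependence is $H^3$ (Azar, Munos and Kappen, 2013), with refinements in terms of the span of the value function (Zurek and Chen, 2024, 2026). None of these results gives the rates above in the critical case.

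We borrow several ideas. Summing variances along a trajectory is the method of Azar, Munos and Kappen (2013). Covering arguments for Lipschitz simulators appear in Ng and Jordan (2000). Regularizing supersolutions by infimal convolution is standard for viscosity solutions (Crandall, Ishii and Lions, 1992). Hölder continuity of value functions under expanding dynamics is also known. See Harder and Peitz (2024), whose first moment argument gives an exponent of order $H^{-1}$, whereas in the second row of the table we need $H^{-1/2}$. The lower bounds use a standard testing argument (Tsybakov, 2009, chapter 2).

Section 2 collects notation and tools, and section 3 describes the model. Section 4 states the results. Sections 5 and 6 prove the upper and lower bounds. Section 7 concludes, and section 8 contains the proofs of the lemmas.

## 2. PRELIMINARIES

We write $|\cdot|$ for the euclidean norm, $\|\cdot\|$ for the supremum norm, $\mathscr C(\mathbb X)$ for the continuous real functions on a compact set $\mathbb X$, and $\mu(h)$ for $\int h\,d\mu$.

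Throughout, $\pi$ is a fixed distribution on $[0,\infty)$ with finite second moment, other than the point masses at zero and one, and $M$ has distribution $\pi$. The letters $c$ and $C$ denote positive constants that *depend only on $\pi$* and may change from line to line. The relation $a\asymp b$ means $ca\le b\le Ca$. Let

$$\lambda:=\mathbf E\log M\in[-\infty,\infty),\qquad \Lambda(s):=\mathbf EM^s-1\quad(0<s\le2)$$

The function $\Lambda$ is continuous. The ratio $\Lambda(s)/s$ is nondecreasing by convexity, and tends to $\lambda$ as $s\downarrow0$ by monotone convergence.

LEMMA 2.1 *If $\lambda\ge0$, then $\Lambda>0$ and*

$$\Lambda(s')/s'^2\le C\,\Lambda(s)/s^2\qquad(0<s\le s'\le2)$$

*In particular, $\Lambda(2s)\le C\Lambda(s)$ and $\Lambda(s)\ge cs^2$ for $s\in(0,1]$.*

We use two published inequalities. Let $\phi_n$ be the empirical distribution of $n$ independent draws from a distribution $\phi$. First, if $h$ takes values in an interval of length $b$ and $t>0$, then with probability at least $1-3e^{-t}$,

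$$|\phi_n(h)-\phi(h)|\le\sqrt{2t\,[\phi_n(h^2)-\phi_n(h)^2]/n}+3bt/n \tag{2}$$

(Audibert, Munos and Szepesvári, 2009, theorem 1). Second, let $\mathscr H$ be a class of measurable functions whose envelope has $L_2(\phi)$ norm $\beta$. If $N(\eta)$ brackets of $L_2(\phi)$ size $\eta\beta$ cover $\mathscr H$, then

$$\mathbf E\sup_{h\in\mathscr H}|\phi_n(h)-\phi(h)|\le \frac{C\beta}{\sqrt n}\int_0^1\sqrt{1+\log N(\eta)}\,d\eta \tag{3}$$

with a universal constant (van der Vaart and Wellner, 1996, theorem 2.14.2).

Finally, comparing volumes gives two facts for $\delta\in(0,1]$. A subset of $\mathbb R^d$ of diameter at most two has a $\delta$-net with at most $(5/\delta)^d$ points. A ball of diameter one contains at least $(2\delta)^{-d}$ points that are $\delta$-separated.

## 3. SET UP

In this section we define the class of models and the estimator.

### 3.1. The Model

In state $x\in\mathbb X$ a controller chooses $a\in\mathbb A$, receives $r(x,a)$, and moves to $F(x,a,U)\in\mathbb X$. The shocks $U$ are IID with distribution $\phi$ on a metric space $\mathbb U$. Rewards are discounted by $\rho\in[1/2,1)$. We write $y=(x,a)$ for points of $\mathbb G:=\mathbb X\times\mathbb A$. Let $\mathscr M_d$ be the class of models such that

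(i) $\mathbb X$ and $\mathbb A$ are compact sets of diameter at most one, in euclidean spaces whose dimensions sum to at most $d$;

(ii) $r\colon\mathbb G\to[0,1]$ is continuous, and $|r(x,a)-r(x',a)|\le|x-x'|$;

(iii) $F$ is measurable in $u$, and (1) holds for a measurable $m$ such that $m(U)$ has distribution $\pi$.

The dimension of the shock is unrestricted.

EXAMPLE 3.1 A household with wealth $x\in[0,1]$ sets a savings target $a\in[0,1]$ and consumes $(x-a)_+$. Given a gross return $u_1\ge0$ and income $u_2\ge0$, its next wealth is $\min\{1,\,u_1\min(x,a)+u_2\}$. If utility is Lipschitz and suitably scaled, then (i)–(iii) hold with $m(u)=u_1$, and $\lambda$ is the expected log return.

### 3.2. Random VFI

For $w\in\mathscr C(\mathbb X)$, define functions on $\mathbb G$ by

$$Pw(y):=\int w[F(y,u)]\,\phi(du),\qquad P_nw(y):=\frac1n\sum_{i=1}^nw[F(y,U_i)]$$

where $U_1,\dots,U_n$ are independent draws from $\phi$. Let $\operatorname{Var}_nw:=P_n(w^2)-(P_nw)^2$. The Bellman operator and its random counterpart are

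$$Tw(x):=\max_{a}\{r+\rho Pw\}(x,a),\qquad R_nw(x):=\max_a\{r+\rho P_nw\}(x,a)$$

Both are monotone contractions of modulus $\rho$ on $\mathscr C(\mathbb X)$. Their fixed points $V$ and $V_n$ are the value functions for the shock distributions $\phi$ and $\phi_n$. In each problem there is a measurable policy that attains the maximum in the Bellman equation at every state, and it is optimal. By continuity, all suprema below can be taken over countable dense sets, so $\|V_n-V\|$ is measurable.

The following standard comparison holds for any shock distribution, including $\phi_n$.

LEMMA 3.1 *If $V'$ is the value function for a discount factor $\rho'\le\rho$, then*

$$(1-\rho')\min V'\le(1-\rho)V\le(1-\rho')\max V'$$

## 4. RATES OF CONVERGENCE

Since $0\le V\le H$, we measure error per period. The worst-case error of random VFI and the pointwise minimax risk are

$$\mathscr E:=\sup_{\mathscr M_d}\,(1-\rho)\,\mathbf E\|V_n-V\|,\qquad \mathscr E^*:=\inf_{\tilde V}\,\sup_{\mathscr M_d}\,\sup_{x\in\mathbb X}\,(1-\rho)\,\mathbf E|\tilde V(x)-V(x)|$$

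The infimum is over all estimators that use the sample, $\pi$, and every primitive except $\phi$. Clearly $\mathscr E^*\le\mathscr E$.

Let $\nu:=n/d$. When $\lambda\ge0$, let $\alpha$ be the largest number in $(0,1]$ such that

$$\Lambda(\alpha)\le\max\left\{1-\rho,\ \frac1{\alpha\nu}\right\} \tag{4}$$

If $\alpha<1$, then (4) holds with equality. Define

$$\mathscr R:=\frac1{\sqrt\nu}\quad\text{if }\lambda<0,\qquad\qquad \mathscr R:=\sqrt{\frac{\Lambda(\alpha)}{\alpha^3\,\nu}}\quad\text{if }\lambda\ge0$$

THEOREM 4.1 *For all $n\ge d\ge3$ and all $\rho\in[1/2,1)$,*

$$c\,\mathscr R\le\mathscr E^*\le\mathscr E\le C\,\mathscr R$$

The proof occupies sections 5 and 6. Informally, a perturbation of size $e^{-1/\alpha}$ needs about $1/\Lambda(\alpha)$ periods to become visible. On that time scale the controller has about $e^{d/\alpha}$ distinguishable actions, and the luckiest of them shows a spurious edge of $(\alpha\nu)^{-1/2}$ in the sample. The value that can be staked on this edge in each period is $\sqrt{\Lambda(\alpha)}/\alpha$. The product of the two is $\mathscr R$.

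COROLLARY 4.1 *In the setting of theorem 4.1:*

1. *If $\lambda=0$ and $\mathbf E\log^2M<\infty$, then $\mathscr E\asymp\min\{H^{1/4}\nu^{-1/2},\,\nu^{-1/3}\}$.*
2. *If $\lambda=0$ and $\mathbf P\{\log M<-t\}\asymp t^{-p}$ for $t\ge1$, where $1<p<2$, then*
$$\mathscr E\asymp\min\{H^{(3-p)/(2p)}\nu^{-1/2},\ \nu^{-(p-1)/(p+1)}\}$$
3. *If $\lambda>0$, then $\mathscr E\asymp\min\{H\nu^{-1/2},\,1\}$.*
4. *For fixed $d$, we have $\sup_\rho\mathscr E\to0$ as $n\to\infty$ if and only if $\lambda\le0$.*

PROOF: In parts 1–3 we have $\Lambda(s)\asymp s^p$ on $(0,1]$, with $p=2$ in part 1 and $p=1$ in part 3. This follows from the decomposition (14) in section 8, because $e^t-1-t\asymp\min\{t^2,|t|\}$ for $t<0$. Hence $\alpha\asymp\max\{H^{-1/p},\nu^{-1/(p+1)}\}$ and $\mathscr R\asymp\alpha^{(p-3)/2}\nu^{-1/2}$, which gives the three formulas.

For part 4, only $\lambda=0$ remains. For large $\nu$, let $s$ solve $s\nu\Lambda(s)=1$. Then $\alpha\ge s$ for every $\rho$, so lemma 2.1 gives $\mathscr R\le C\sqrt{\Lambda(s)/(s^3\nu)}=C\Lambda(s)/s$. As $n\to\infty$ we have $s\to0$, and so $\Lambda(s)/s\to0$. *Q.E.D.*

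The cube root rate is also the rate for the undiscounted problem. The next result is proved in section 8.

COROLLARY 4.2 *Let $\lambda=0$ and $\mathbf E\log^2M<\infty$. In every model of $\mathscr M_d$, the function $(1-\rho)V$ converges uniformly as $\rho\uparrow1$ to a constant $g$, the long-run value. For $n\ge d\ge3$, the minimax mean absolute error for estimating $g$ is $\asymp(d/n)^{1/3}$. This rate is attained by $(1-\rho)V_n(x)$ for any $x$ and any $\rho$ with $H\ge\nu^{2/3}$.*

## 5. THE UPPER BOUND

### 5.1. Layers of the Value Function

We begin with the modulus of continuity of $V$.

LEMMA 5.1 *In every model of $\mathscr M_d$:*

1. *If $\lambda<0$, then $|V(x)-V(x')|\le C|x-x'|^s$ for some $s\in(0,1]$ depending only on $\pi$.*
2. *If $\lambda\ge0$, $s\in(0,1]$ and $\Lambda(s)\le(1-\rho)/2$, then $|V(x)-V(x')|\le As^{-1}|x-x'|^s$, where $A$ depends only on $\pi$.*

The next lemma is the key step. It approximates $V$ at doubly exponential resolutions while nearly preserving the Bellman inequality.

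LEMMA 5.2 *Under the conditions of lemma 5.1, part 2, there are nonrandom functions $w_0,w_1,\ldots\in\mathscr C(\mathbb X)$ such that $w_0$ is constant, $w_k\le V$, and $w_k\to V$ uniformly. Moreover, with $W_k:=w_k-w_{k-1}$,*

1. *$Tw_k\le w_k+\gamma_k$ for $k\ge0$, where $\gamma_k:=C2^k\Lambda(2^{-k})$;*
2. *$\|W_k\|\le b_k:=C2^k\exp(-cs2^k)$ for $k\ge1$; and*
3. *$W_k$ is Lipschitz with constant $\exp(C2^k)$ for $k\ge1$.*

Note that $\gamma_k$ is nonincreasing in $k$. The sampling error of a single layer is controlled as follows.

LEMMA 5.3 *Let $D\ge1$, and let $w$ be a nonrandom function on $\mathbb X$ with $\|w\|\le b$ and Lipschitz constant $e^D$. There are random variables $Z,Z'\ge0$ such that*

$$|P_nw-Pw|\le\sqrt{Z\operatorname{Var}_nw}+Z'\quad\text{on }\mathbb G$$

*with $\mathbf EZ\le CD/\nu$ and $\mathbf EZ'\le C(bD/\nu+D^{-1}\nu^{-1/2})$.*

### 5.2. Adding Up the Layers

PROPOSITION 5.1 *If $\lambda\ge0$, $s\in(0,1]$ and $\Lambda(s)\le(1-\rho)/2$, then*

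$$(1-\rho)\,\mathbf E\|V_n-V\|\le C\left\{\sqrt{\frac{\Lambda(s)}{s^3\nu}}+\frac1{s^2\nu}\right\}$$

PROOF: Fix the sample and a state $x$. Let $\sigma$ be the optimal policy of section 3.2 for $\phi_n$ if $V_n(x)\ge V(x)$, and for $\phi$ otherwise. In both cases, run $\sigma$ from $X_0=x$ with shocks drawn from $\phi_n$. Let $\mu$ be the mixture of the distributions of $(X_t,\sigma(X_t))$ with weights $(1-\rho)\rho^t$. Regarding functions on $\mathbb X$ as functions on $\mathbb G$, we have by telescoping

$$\mu(w-\rho P_nw)=(1-\rho)w(x)\qquad(w\in\mathscr C(\mathbb X)) \tag{5}$$

Also $\mu(r)\le(1-\rho)V_n(x)$, with equality in the first case. Define the residual $\Delta w:=w-r-\rho Pw$. By (5),

$$\mu(\Delta w)=(1-\rho)w(x)-\mu(r)+\rho\,\mu(P_nw-Pw) \tag{6}$$

Let

$$S:=\sum_{k\ge1}\mu(|P_nW_k-PW_k|)$$

This is finite because $\sum b_k<\infty$. Since $w_0$ is constant, the last term of (6) is at most $S$ in absolute value when $w=V$ or $w=w_k$.

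We claim that

$$(1-\rho)|V_n(x)-V(x)|\le S\qquad\text{and}\qquad(1-\rho)V(x)-\mu(r)\le S \tag{7}$$

In the first case, the first inequality follows from (6) and $\Delta V\ge0$, and the left side of the second is nonpositive. In the second case $\mu(\Delta V)=0$, so (6) gives the second inequality, which implies the first.

Next we bound the variance of each layer. From (6), (7) and $w_k\le V$ we get $\mu(\Delta w_k)\le2S$. Lemma 5.2 gives $\Delta w_k\ge-\gamma_k$ everywhere, so $\mu(|\Delta w_k|)\le2S+2\gamma_k$. Since

$$W_k-\rho P_nW_k=\Delta w_k-\Delta w_{k-1}-\rho(P_nW_k-PW_k)$$

it follows that $\mu(|W_k-\rho P_nW_k|)\le5S+4\gamma_{k-1}$. Applying (5) to $W_k^2$ gives $\rho\,\mu(P_n(W_k^2))\le\mu(W_k^2)$. Therefore

$$\rho^2\mu(\operatorname{Var}_nW_k)\le\mu\big(W_k^2-(\rho P_nW_k)^2\big)\le2b_k\,\mu(|W_k-\rho P_nW_k|)$$

As $\rho\ge1/2$, we obtain

$$\mu(\operatorname{Var}_nW_k)\le40\,b_k(S+\gamma_{k-1}) \tag{8}$$

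Let $Z_k,Z_k'$ be given by lemma 5.3 for $W_k$, with $D=C2^k$. Jensen's inequality and (8) yield $S\le Y_1\sqrt S+Y_2$, where

$$Y_1:=\sum_{k\ge1}\sqrt{40\,b_kZ_k},\qquad Y_2:=\sum_{k\ge1}\left(\sqrt{40\,b_k\gamma_{k-1}Z_k}+Z_k'\right)$$

Thus $S\le Y_1^2+2Y_2$. This bound does not depend on $x$, so (7) gives

$$(1-\rho)\|V_n-V\|\le Y_1^2+2Y_2$$

It remains to take expectations. We use $\sum_k2^{jk}\exp(-cs2^k)\le Cs^{-j}$ for $j\in\{1/2,1,2\}$. By Minkowski's inequality,

$$\mathbf EY_1^2\le\frac C\nu\Big(\sum_k\sqrt{2^kb_k}\Big)^2\le\frac C{s^2\nu}$$

Similarly, $\sum_k\mathbf EZ_k'\le C/(s^2\nu)+C\nu^{-1/2}$. Finally,

$$2^k\gamma_{k-1}\le C\Lambda(s)s^{-2}(1+s2^k)$$

by lemma 2.1 when $2^{1-k}\ge s$, and by monotonicity of $\Lambda(s)/s$ otherwise. Absorbing the factor $1+s2^k$ into the exponential in $b_k$, we get

$$\sum_k\mathbf E\sqrt{b_k\gamma_{k-1}Z_k}\le C\sqrt{\frac{\Lambda(s)}{s^2\nu}}\,\sum_k2^{k/2}\exp(-cs2^k)\le C\sqrt{\frac{\Lambda(s)}{s^3\nu}}$$

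The last expression also dominates $\nu^{-1/2}$ up to a constant, because $\Lambda(s)\ge cs^2$. *Q.E.D.*

PROOF OF THE UPPER BOUND IN THEOREM 4.1: Suppose first that $\lambda<0$. By lemma 5.1, the functions $h_y:=V[F(y,\cdot)]-\min V$ have envelope $C$ and satisfy $|h_y-h_{y'}|\le Cm^s|y-y'|^s$. Nets of $\mathbb G$ therefore give $N(\eta)\le(C/\eta)^{d/s}$, and (3) yields $\mathbf E\|P_nV-PV\|\le C\nu^{-1/2}$. Since $R_n$ is a contraction, $(1-\rho)\|V_n-V\|\le\|R_nV-TV\|\le\|P_nV-PV\|$, and the claim follows.

Now let $\lambda\ge0$. By the definition of $\alpha$, we have $\alpha\nu\Lambda(\alpha)\ge\min\{1,\Lambda(1)\}$, and hence $1/(\alpha^2\nu)\le C\mathscr R$. If $\Lambda(\alpha)\le1-\rho$, then proposition 5.1 with $s=\alpha/2$ gives the result.

Otherwise $1-\rho<\Lambda(\alpha)\le1/(\alpha\nu)$, which implies $\Lambda(\alpha)/\alpha\le\mathscr R$. If $\Lambda(\alpha)>1/2$, then $\mathscr E\le1\le2\mathscr R$. If not, put $\rho':=1-\Lambda(\alpha)\in[1/2,\rho)$, and let $V'$ and $V_n'$ be the corresponding value functions. Lemma 3.1, applied to $\phi$ and to $\phi_n$, gives

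$$(1-\rho)\|V_n-V\|\le(1-\rho')\|V_n'-V'\|+(1-\rho')(\max V'-\min V')$$

Take $s=\alpha/2$ again. The first term has expectation at most $C\mathscr R$ by proposition 5.1. The second is at most $2A\Lambda(\alpha)/\alpha\le C\mathscr R$ by lemma 5.1. *Q.E.D.*

## 6. THE LOWER BOUND

Both models in this section have actions $a_1,\dots,a_N$ in a ball of diameter one in $\mathbb R^{d-2}$. The shock is $U=(M,B,\eta_1,\dots,\eta_N)$. Its components are independent, with $M\sim\pi$, $B\in\{0,1\}$ and $\eta_j\in\{-1,1\}$, and we set $m(U):=M$. Under $\phi^0$ all the signs $\eta_j$ are fair. Under $\phi^j$ the only change is that $\eta_j$ has mean $\epsilon\in(0,1]$. Let $V^j$ be the value function under $\phi^j$.

LEMMA 6.1 *Suppose that $n\epsilon^2\le\log N$, and let $v_0,\dots,v_N$ be numbers with $v_j-v_0\ge G>0$ for all $j\ge1$. For every estimator $\tilde v$ based on $n$ draws, there is a $j\in\{0,\dots,N\}$ such that $\mathbf E|\tilde v-v_j|\ge G/8$ under $\phi^j$.*

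It therefore suffices to construct a model with $n\epsilon^2\le\log N$ and a state $x_0$ such that

$$(1-\rho)\,[V^j(x_0)-V^0(x_0)]\ge c\,\mathscr R\qquad(j=1,\dots,N) \tag{9}$$

### 6.1. The Parametric Case

Take $N=2^{d-2}$ actions that are $1/4$-separated, and set $\epsilon^2:=(\log N)/n$, so that $c/\nu\le\epsilon^2\le1$. Let $B=0$, $\mathbb X=[0,1]$, $r(x,a)=x$ and

$$F(x,a_j,U)=\min\{M,1\}\,(1+\eta_j)/8$$

Conditions (i)–(iii) hold, and $(1-\rho)(V^j-V^0)=\rho\,\epsilon\,\mathbf E\min\{M,1\}/8\ge c\nu^{-1/2}$. This proves (9) when $\lambda<0$. It also proves (9) when $\lambda\ge0$ and $\alpha\ge\alpha_0$, for any $\alpha_0>0$ depending only on $\pi$.

### 6.2. The Remaining Case

Let $\lambda\ge0$. By lemma 2.1 we can fix $c_0\in(0,1/4]$ such that

$$12c_0s\le\sqrt{\Lambda(s)}\quad\text{and}\quad\exp\{c_0\Lambda(2s)/\Lambda(s)\}\le9/8\qquad(0<s\le1) \tag{10}$$

Fix $\alpha_0\in(0,1/8]$ with $\Lambda(8\alpha_0)\le c_0$, and suppose that $\alpha<\alpha_0$. Put $s:=8\alpha$ and $\ell:=\Lambda(s)$. Then $8\Lambda(\alpha)\le\ell\le c_0$. Equality in (4) gives $\ell\ge8(1-\rho)$ and $\ell\ge1/(s\nu)$. Define

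$$\delta:=e^{-1/s},\qquad\theta:=c_0\sqrt\ell,\qquad\zeta:=e^{-3\theta},\qquad\epsilon:=\frac{c_0}{\sqrt{s\nu}}\le\theta$$

Take $N\ge(2\delta)^{-(d-2)}$ actions that are $\delta$-separated. Then $\log N\ge d/(10s)\ge n\epsilon^2$.

The state space is the planar sector with polar coordinates $(q,z)\in[0,1]^2$, where $q$ is the radius and $z$ is the angle. It is convex and has diameter one. The reward is $r:=qz/2$, whose gradient has norm at most one. The state $x_0$ has coordinates $(\delta^2,1/2)$.

Let $\mathbf P\{B=1\}=\ell/8$. If $B=1$, the state is reset to $x_0$. If $B=0$ and the action is $a_j$, the new state is

$$q'=\min\{1,\zeta Mq\},\qquad z'=z+\theta\chi(q)\,z(1-z)\,\eta_j,\qquad\text{where }\chi(q):=\min\{1,\delta/q\}$$

Thus the angle accumulates bets on the chosen signs while the radius is tiny, and the proceeds are paid out whenever the radius is large.

To verify (1), let $J_\pm$ be the map $(q,z)\mapsto(q,z')$ with $\eta_j=\pm1$. It is continuous and piecewise smooth. In orthonormal polar frames its derivative is

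$$\begin{pmatrix}1&0\\ \pm\theta q\chi'(q)z(1-z)&1\pm\theta\chi(q)(1-2z)\end{pmatrix}$$

Since $|q\chi'(q)|\le1$, the map $J_\pm$ is Lipschitz with constant $1+2\theta$. Also $|J_+(x)-J_-(x)|\le\theta q\chi(q)/2\le\theta\delta$. Hence $(x,a_j)\mapsto J_{\eta_j}(x)$ is Lipschitz with constant $1+3\theta\le1/\zeta$. When $B=0$, the law of motion is this map followed by multiplication by $\zeta M$ and projection onto the unit disk. When $B=1$ it is constant. So (1) holds, and the model belongs to $\mathscr M_d$.

PROPOSITION 6.1 *This model satisfies (9).*

PROOF: Start at $x_0$. The radii $q_t$ are positive almost surely, and depend only on the sequence $(M_t,B_t)$. Under $\phi^0$ and any policy, the angle $z_t$ has mean $1/2$ conditional on that sequence. Hence $V^0(x_0)=\sum_t\rho^t\mathbf Eq_t/4$. Under $\phi^j$, we bound $V^j(x_0)$ below by always choosing $a_j$.

Let $\beta:=\rho(1-\ell/8)$, so that $\ell/8\le1-\beta\le\ell/4$. Conditioning on the first reset shows that an expected $\rho$-discounted sum with resets equals $(1-\beta)/(1-\rho)$ times the expected $\beta$-discounted sum without them. Therefore

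$$(1-\rho)[V^j(x_0)-V^0(x_0)]\ge\frac{1-\beta}2\sum_{t\ge0}\beta^t\,\mathbf E\,[q_t(z_t-1/2)] \tag{11}$$

where from now on $(q_t,z_t)$ is the process under $\phi^j$ and action $a_j$, without resets. By (10) we have $3\theta s\le\ell/4$, and so

$$\beta\zeta^s(1+\ell)\ge(1-\ell/4)^2(1+\ell)\ge1 \tag{12}$$

Let $t_0:=\lfloor c_0/\ell\rfloor\ge c_0/(2\ell)$, and let $E_0$ be the event that $\delta^3\le q_t\le\delta$ for all $t\le t_0$.

*The radius is initially small.* The martingale $\Pi_t:=(1+\ell)^{-t}\prod_{i\le t}M_i^s$ has mean one, and $\mathbf E\Pi_{t_0}^2\le(1+\Lambda(2s))^{t_0}\le9/8$ by (10). By Kolmogorov's inequality, with probability at least $1/2$ we have $|\Pi_t-1|\le1/2$ for all $t\le t_0$. Until the radius is first capped at one,

$$q_t^s=e^{-2}\,[\zeta^s(1+\ell)]^t\,\Pi_t$$

For $t\le t_0$ the middle factor lies in $[1,e^{1/4}]$. On the event just described, the right side therefore stays in $[e^{-3},e^{-1}]$ and the cap does not bind. Hence $\mathbf P(E_0)\ge1/2$.

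*The angle drifts upward.* Let $\mathbf E'$ denote expectation conditional on the whole sequence $(M_t)$. Then

$$\mathbf E'z_{t+1}-\mathbf E'z_t=\epsilon\theta\chi(q_t)\,\mathbf E'[z_t(1-z_t)]\ge0$$

In particular, $\mathbf E'z_t\ge1/2$ for all $t$. In each period $\mathbf E'(z_t-1/2)^2$ increases by at most $\epsilon\theta/4+\theta^2/16\le\theta^2$. So for $t\le t_0$,

$$\mathbf E'[z_t(1-z_t)]\ge1/4-\theta^2t_0\ge1/8$$

On $E_0$ we have $\chi(q_t)=1$ for $t\le t_0$. Consequently

$$\mathbf E'z_t-1/2\ge\epsilon\theta t_0/8\qquad\text{on }E_0,\text{ for all }t\ge t_0 \tag{13}$$

*The radius is later large often enough.* For $v\ge0$ we have $\min\{1,v\}^s\ge v^s-sv$. Together with (12), this gives

$$\beta\,\mathbf E[q_{t+1}^s\mid M_1,\dots,M_t]\ge q_t^s-s\,q_t\,\mathbf EM$$

Multiply by $\beta^t$, integrate over $E_0$ and sum over $t\ge t_0$. Since $\beta^{t_0}\ge1/2$, we obtain

$$s\,\mathbf EM\sum_{t\ge t_0}\beta^t\,\mathbf E[q_t;E_0]\ge\beta^{t_0}\,\mathbf E[q_{t_0}^s;E_0]\ge e^{-3}/4$$

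By (13) and $\mathbf E'z_t\ge1/2$, the right side of (11) is now at least

$$c\,\frac{\ell\,\epsilon\,\theta\,t_0}{s}\ge c\sqrt{\frac{\ell}{s^3\nu}}\ge c\,\mathscr R$$

This proves the proposition, and completes the proof of theorem 4.1. *Q.E.D.*

## 7. CONCLUSION

We found the worst-case error of random VFI for Lipschitz dynamic programs as a function of the distribution of the Lipschitz modulus, and showed that the algorithm is minimax rate optimal. Convergence of the error per period is uniform in the discount factor exactly when the Lyapunov exponent is nonpositive. At exponent zero the uniform rate is $n^{-1/3}$ if the log modulus has finite variance, and slower if its left tail is heavy.

The lower bounds concern the class as a whole. The hardest model varies with $n$ and $\rho$, and a particular model may behave much better. We have not treated the degenerate modulus $M=1$, general state-dependent constraints, the error from function approximation, or the loss from following the computed policy.

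## 8. REMAINING PROOFS

PROOF OF LEMMA 2.1: Since $\lambda\ge0$ and $M$ is not the constant one, $\xi:=\log M$ is integrable and $\mathbf P\{\xi>0\}>0$. With $\psi(t):=e^t-1-t\ge0$,

$$\Lambda(s)=\big\{s\lambda+\mathbf E[\psi(s\xi);\xi<0]\big\}+\mathbf E[\psi(s\xi);\xi>0] \tag{14}$$

The function $\psi(t)/t^2=\int_0^1(1-v)e^{tv}dv$ is increasing on $\mathbb R$. Hence the term in braces, divided by $s^2$, is nonnegative and nonincreasing in $s$. The last term, divided by $s^2$, lies between the positive constants $\mathbf E[\xi^2;\xi>0]/2$ and $\mathbf EM^2/4$. The claims follow. *Q.E.D.*

PROOF OF LEMMA 3.1: Let $v:=V'-\max V'\le0$ and $\bar g:=(1-\rho')\max V'$. Then $Tv\le\max_a\{r+\rho'Pv\}=v+\bar g$. It follows that $T(v+H\bar g)\le v+H\bar g$. By monotonicity, $V\le v+H\bar g\le H\bar g$. The other inequality follows in the same way from $v:=V'-\min V'\ge0$. *Q.E.D.*

PROOF OF LEMMA 5.1: Suppose that $\Psi\colon[0,\infty)\to[0,\infty)$ is nondecreasing and

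$$t+\rho\,\mathbf E\Psi(Mt)\le\Psi(t)\qquad(0\le t\le1) \tag{15}$$

By (i)–(iii), $T$ preserves the nonempty closed set of $v\in\mathscr C(\mathbb X)$ with $|v(x)-v(x')|\le\Psi(|x-x'|)$. Hence $V$ belongs to this set. If $\lambda<0$, choose $s\in(0,1]$ with $\Lambda(s)<0$. Then $\Psi(t):=t^s/|\Lambda(s)|$ satisfies (15), which proves part 1.

If $\lambda\ge0$, then $\mathbf EM>1$. Fix $K>1$ with $\kappa:=\mathbf E\min\{M,K\}-1>0$, and set $A:=2K/\kappa$. Call $f$ *admissible* if it is nondecreasing and locally absolutely continuous on $[0,\infty)$, with $f(0)=0$ and $f'\ge1/\kappa$ almost everywhere on $(0,K)$. For admissible $f$, the function

$$\Psi_f(t):=f(t)-\min\{t,K\}/\kappa$$

is nondecreasing and vanishes at zero. For $t\le1$ we have $\mathbf E\min\{Mt,K\}\ge(1+\kappa)t$, and therefore

$$t+\mathbf E\Psi_f(Mt)\le\Psi_f(t)+\mathbf Ef(Mt)-f(t)\qquad(0\le t\le1) \tag{16}$$

Take $f(t):=At^s/s$. Then $f'\ge2/\kappa$ on $(0,K)$, so $f$ is admissible and $\Psi_f\ge f/2$. In particular, $\mathbf E\Psi_f(Mt)\ge f(t)/2$. By (16),

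$$t+\rho\,\mathbf E\Psi_f(Mt)\le\Psi_f(t)+\Lambda(s)f(t)-(1-\rho)f(t)/2\le\Psi_f(t)$$

So (15) holds for $\Psi_f\le f$, which proves part 2. *Q.E.D.*

PROOF OF LEMMA 5.2: We keep the notation of the previous proof. Let $w_0:=\min V$. Then $Tw_0\le w_0+1$, which is part 1 for $k=0$.

For $k\ge1$, put $D:=2^k$, $t_k:=(3/4)^D$, $Q(v):=(v-1/2)_+^2$ and

$$f_k(t):=AD\,Q(t^{1/D})+\min\{t,t_k\}/\kappa$$

The first term has derivative $2A(t^{1/D}-1/2)_+\,t^{1/D-1}$. This is at least $A/(2K)=1/\kappa$ on $(t_k,K)$, so $f_k$ is admissible. The derivative vanishes for $t<2^{-D}$, so it is at most $A2^D$ on $[0,1]$. Thus $\Psi_k:=\Psi_{f_k}$ is Lipschitz on $[0,1]$ with constant $C2^D$. Moreover, $\Psi_k(1)\le CD$ and $\Psi_k(t_k)=AD/16$. Define

$$w_k(x):=\min_{x'\in\mathbb X}\{V(x')+\Psi_k(|x-x'|)\}$$

Then $w_k\le V$ and $0\le w_k-\min V\le C2^k$. Also $w_k$ is Lipschitz with constant $C2^D$, which gives part 3.

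For part 1, let $t\le1$, $v:=t^{1/D}$ and $L:=M^{1/D}$. Since $Q'$ is Lipschitz with constant two,

$$Q(vL)\le Q(v)+vQ'(v)(L-1)+(L-1)^2$$

Here $0\le vQ'(v)\le1$, while $\mathbf E(L-1)=\Lambda(1/D)\ge0$ and $\mathbf E(L-1)^2=\Lambda(2/D)-2\Lambda(1/D)$. Using lemma 2.1 and $t_k\le C/D$, we get

$$\mathbf Ef_k(Mt)-f_k(t)\le AD\Lambda(2/D)+t_k/\kappa\le CD\Lambda(1/D)=\gamma_k$$

Given $x$, let $x'$ attain the minimum defining $w_k(x)$, and let $t:=|x-x'|$. For all $a$ and $u$ we have $w_k[F(x,a,u)]\le V[F(x',a,u)]+\Psi_k(m(u)t)$. By (16),

$$\begin{aligned}r(x,a)+\rho Pw_k(x,a)&\le r(x',a)+\rho PV(x',a)+t+\mathbf E\Psi_k(Mt)\\&\le V(x')+\Psi_k(t)+\gamma_k=w_k(x)+\gamma_k\end{aligned}$$

This proves part 1.

For part 2, lemma 5.1 gives

$$0\le V-w_k\le\max_{0\le t\le1}\{At^s/s-\Psi_k(t)\}$$

If $sD\ge16$, the expression in braces is nonpositive for $t\ge t_k$, so $V-w_k\le At_k^s/s$. In all cases, including $k=0$, we have $V-w_k\le A/s$. Hence $\|V-w_k\|\le Cs^{-1}(3/4)^{s2^k}$ for all $k\ge0$, and $w_k\to V$ uniformly. This estimate gives part 2 when $s2^k\ge1$. When $s2^k<1$, part 2 follows from $\|W_k\|\le C2^k$. *Q.E.D.*

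PROOF OF LEMMA 5.3: Let $\mathscr N$ be a $\delta$-net of $\mathbb G$ with $\delta:=e^{-3D}$ and at most $(5/\delta)^d$ points. Let $\tau$ be the least $t\ge0$ such that

$$|P_nw-Pw|\le\sqrt{2t\operatorname{Var}_nw/n}+6bt/n\quad\text{on }\mathscr N$$

By (2), $\mathbf P\{\tau>t\}\le3(5/\delta)^de^{-t}$, and so $\mathbf E\tau\le CdD$. Put $Z:=2\tau/n$.

For $y,y'\in\mathbb G$ with $|y-y'|\le\delta$, let $h_{y,y'}:=w[F(y,\cdot)]-w[F(y',\cdot)]$. These functions have envelope $e^{-2D}m$. In particular,

$$\sqrt{\operatorname{Var}_nw(y')}\le\sqrt{\operatorname{Var}_nw(y)}+e^{-2D}\sqrt{\phi_n(m^2)}$$

Comparing each $y$ with a nearest point of $\mathscr N$, we obtain the inequality of the lemma with

$$Z':=3bZ+e^{-2D}\sqrt{Z\phi_n(m^2)}+\sup_{|y-y'|\le\delta}|\phi_n(h_{y,y'})-\phi(h_{y,y'})|$$

By the Cauchy–Schwarz inequality, the second term has expectation at most $Ce^{-2D}\sqrt{D/\nu}$. For the third, note that $h_{y,y'}(u)$ is Lipschitz in $(y,y')$ with constant $2e^Dm(u)$. Nets of the index set therefore give $N(\eta)\le(Ce^{3D}/\eta)^{2d}$, and (3) yields the same bound. Since $e^{-2D}\sqrt D\le1/D$, the lemma follows. *Q.E.D.*

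PROOF OF LEMMA 6.1: Let $\mathbf P_j$ be the law of the sample under $\phi^j$, and let $\bar{\mathbf P}:=N^{-1}\sum_{j\ge1}\mathbf P_j$. Write $\eta_{ij}$ for the $j$-th sign in the $i$-th draw. Under $\mathbf P_0$, the likelihood ratios $\prod_{i\le n}(1+\epsilon\eta_{ij})$ are independent across $j$, with mean one and variance $(1+\epsilon^2)^n-1\le N$. Their average has variance at most one, so the total variation distance between $\bar{\mathbf P}$ and $\mathbf P_0$ is at most $1/2$.

For the event $E:=\{\tilde v\ge v_0+G/2\}$ we thus have $\mathbf P_0(E)+\bar{\mathbf P}(E^c)\ge1/2$. Hence, under some $\mathbf P_j$, we have $|\tilde v-v_j|\ge G/2$ with probability at least $1/4$. *Q.E.D.*

PROOF OF COROLLARY 4.2: By lemma 3.1, the intervals $(1-\rho)[\min V,\max V]$ are nested as $\rho$ increases. Since $\Lambda(s)\asymp s^2$, lemma 5.1 with $s=cH^{-1/2}$ bounds their lengths by $CH^{-1/2}$. So they shrink to a point $g$, and $\|(1-\rho)V-g\|\le CH^{-1/2}$. The upper bound now follows from corollary 4.1.

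For the lower bound, observe that $\alpha$ does not depend on $\rho$ once $1-\rho\le1/\nu$. The models of section 6 then do not depend on $\rho$ either, and $\mathscr R\asymp\nu^{-1/3}$. Letting $\rho\uparrow1$ in (9) shows that the long-run value under each $\phi^j$ with $j\ge1$ exceeds that under $\phi^0$ by at least $c\nu^{-1/3}$. Lemma 6.1 completes the proof. *Q.E.D.*
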